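# The Gaussian Broadcast Channel with Degraded Message Sets and an Unreliable Directed Conference Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends degraded message sets to $K$ receivers over a scalar Gaussian broadcast channel with independent noises. The receivers then confer over a directed network that is unknown to the transmitter. Suppose that every link that is present carries at least one bit per channel use. Suppose also that either each helper decodes at least as much as the receivers it helps, or there is a single destination. We construct one code, independent of the network, that achieves every such rate vector in the cut-set bound with each rate $R$ reduced by at most $\frac12\log\log K+O(\log(2+R))$. The previous general guarantee for a common message lost $\frac12\log K$ bits. We prove that the coefficient $\frac12$ and the order of the second term are optimal even for a known network, and that uncertainty about the network alone can cost order $\log\log K$ bits. For a known network with such links and a single destination, we also obtain a doubly logarithmic gap per transmit antenna.

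## I. Introduction

Receivers that can talk to each other can pool their observations. In an ad-hoc network, however, the transmitter rarely knows which of them will be able to talk. One would like a single code that delivers, in each realization of the network, nearly as much as a code designed for that realization.

The two-receiver broadcast channel (BC) with conferencing decoders was studied in [1], [2], and more recently in [3], [4]. A conference link that may be absent was treated in [5] for physically degraded channels. Itzhak and Steinberg [6] removed the degradedness assumption for degraded message sets. In their model the helper decodes everything from its own output, so observations are never pooled. When help flows around a cycle, a group can decode more than any of its members, and the capacity is unknown in general even for two receivers.

For many receivers the general results are approximations. The schemes of [7], [8] come within $O(K)$ bits of the cut-set bound, and for general wireless networks a linear gap is unavoidable [9]. Logarithmic gaps are known for several classes of networks [10]–[12]. In our model, noisy network coding [8] with the coarse quantization of [11], [12] delivers a common message within $\frac12\log K+O(1)$ bits of the cut-set bound. To our knowledge this is the best previous guarantee for arbitrary topologies. But $\frac12\log K$ is also the entire gain from combining $K$ equally strong outputs, so the guarantee does not say whether any of that gain survives.

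In this work we show that, under the conditions stated in the abstract, the gain survives up to a term that is doubly logarithmic in $K$ and the signal-to-noise ratios (SNRs). The transmitter needs no knowledge of the network. We also prove that a loss of this order is necessary. The constants are not optimized, so the improvement is asymptotic in $K$.

The scheme uses bit layers as in [7], in-network linear combining as in [13], and the uncrossing argument from Lovász's proof [14] of Edmonds' branching theorem. The converse changes the correlation of the noises, as Sato did [15]. It controls the change by reverse hypercontractivity, which Liu and Özgür [16] applied to the single-relay channel. Its multiscale step is inspired by lower bounds for the streaming coin problem [17], [18]. Section II gives the model, Section III the results, and Section IV the proofs.

## II. System Model and Definitions

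Logarithms are to base 2, and $\mathcal C(x)=\frac12\log(1+x)$. The receivers form a set $V=\{1,\dots,K\}$, with $K\ge4$. Receiver $k$ observes
$$Y_k=\sqrt{s_k}\,X+Z_k,$$
where the noises are standard Gaussian and independent across receivers and time. The conference capacity from $l$ to $k$ is $c_{lk}\in[0,\infty)$. We call $e=(l,k)$ a *link* if $c_e>0$. For sets of receivers write
$$s(S)=\sum_{k\in S}s_k,\qquad c(A,B)=\sum_{l\in A,\,k\in B}c_{lk},\qquad c(S)=c(V\setminus S,S).$$
A *state* consists of $K$, the SNRs and the conference capacities.

**Definition 1.** Let $M$ be a sequence of independent uniform bits.

- An *encoder* of blocklength $n$ maps a finite prefix of $M$ to a codeword $x^n$ with $\|x^n\|^2\le n$.
- A *conference* is a fixed finite sequence of steps. In each step a specified receiver sends a symbol from a specified finite alphabet over a specified link. The symbol is a function of the sender's output sequence and the symbols it has received. The logarithms of the alphabet sizes used on link $e$ sum to at most $nc_e$.
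- The *decoder* of receiver $k$ estimates the first $\lfloor nR_k\rfloor$ bits of $M$ from its output sequence and received symbols.

A sequence of encoders *achieves* $\mathbf R=(R_1,\dots,R_K)$ in a state if, for some conferences and decoders, the probability that any receiver errs tends to zero. As in [6], the conferences and decoders may depend on the state. The *capacity region* of a state is the closure of the set of vectors achieved by encoders designed for that state.

## III. Approximate Capacity of the BC with an Unreliable Conference Network

Let $\mathcal R^o$ be the cut-set region, that is, the set of nonnegative $\mathbf R$ with
$$R_k\le\mathcal C(s(S))+c(S)\qquad\text{for all }S\subseteq V,\ k\in S.\tag{1}$$
We consider states and rate vectors that satisfy one of two conditions.

**(A) Ordered demands.** $R_l\ge R_k$ for every link $(l,k)$. Inside each strongly connected component of the network, either all links have capacity at least 1, or $c_{lk}=c_{kl}$ for all pairs.

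**(B) Single destination.** Only one receiver $d$ has a positive rate, and all links have capacity at least 1.

These conditions cover the following cases.

Case 1. *Acyclic networks with ordered demands.* Here (A) does not restrict the capacities. This includes both states of the Gaussian model in [6], where the exact region is known.

Case 2. *A common message.* If all rates are equal, (A) covers every directed network with links of capacity at least 1. It also covers every symmetric network, with arbitrary capacities.

Case 3. *Multihop relaying.* Under (B) the other receivers are relays, connected to $d$ by an arbitrary directed topology.

**Theorem 1.** *In every state the capacity region is contained in $\mathcal R^o$. There are an absolute constant $\kappa$ and one sequence of encoders, independent of the state, with the following property. Whenever $\mathbf R\in\mathcal R^o$ and (A) or (B) holds, these encoders achieve the rates $(R_k-\Delta(R_k))^+$, $k\in V$, where*
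$$\Delta(R)=\tfrac12\log\log K+5\log(2+R)+\kappa.$$

Since $R_k\le\mathcal C(s(V))$, the gap is $O(\log\log(K+s(V)))$.

*Outline of the proof:* The message is split into packets, each of which can be decoded once a certain SNR is available. A team of receivers sums its weighted outputs along a tree, and the root of the tree decodes one packet. Decoded packets are then routed. Teams are placed only inside cuts that routing would otherwise overload. By (1), such a cut contains a strong receiver or many disjoint teams. The teams take turns, so the sums use little of any link.

**Example.** Take a one-way ring with unit SNRs and links of capacity $\frac12\log K$. No receiver can decode more than half a bit per channel use alone. Noisy network coding with a common Gaussian quantization level needs quantization variance $\Omega(K/\log K)$ and gives only $O(\log\log K)$. Theorem 1 gives every receiver $\frac12\log K-O(\log\log K)$. If some links fail, the same code gives the last receiver of each surviving path of $\ell$ receivers the rate $\frac12\log\ell-O(\log\log K)$.

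Call $R$ a *cut-set rate* if $(R,\dots,R)\in\mathcal R^o$. In the next theorem, $o(1)$ refers to $K\to\infty$.

**Theorem 2.**

*(a) For infinitely many $K$ there is a symmetric network with links of capacity at least 1 and cut-set rate $(\frac12-o(1))\log\log K$, in which receiver 1 cannot decode at rate 7.*

*(b) For every $K\ge5$ there is a symmetric network with links of capacity at least 1 and cut-set rate $R=K^{1+o(1)}$, in which receiver 1 cannot exceed $R-(\frac12-o(1))\log R$.*

*(c) For every $K$ there is a network, with asymmetric links of unrestricted capacity, whose cut-set rate is $\frac12\log K$ and in which receiver 1 cannot exceed $\frac12\log\log K+O(1)$.*

*These three bounds hold even if the encoder knows the state and no other receiver decodes.*

*(d) For $K=2^\ell$ there are $\ell+1$ symmetric networks with unit SNRs and links of capacity at least 1 with the following property. In each, the largest cut-set rate is achievable within half a bit by a code designed for it. Any single sequence of encoders loses at least $(\frac12-o(1))\log\log K$ in one of them.*

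By (a), the coefficient $\frac12$ in $\Delta$ cannot be lowered, whatever constant replaces 5. By (b), the coefficient 5 cannot be taken below $\frac12$. Part (c) shows that some condition on the links is needed. Part (d) and Theorem 1 show that, for a common message at unit SNR under (A), the worst-case price of not knowing the network is $\Theta(\log\log K)$.

The last result concerns a transmitter with $\nu$ antennas. Let $Y_k=h_k^\top X+Z_k$, where $X\in\mathbb R^\nu$ has total power at most $\nu$. Put
$$G(S)=\sum_{k\in S}h_kh_k^\top,\qquad \phi(S)=\tfrac12\log\det(I+G(S)),\qquad \Lambda=\nu\log(K+\operatorname{tr}G(V)).$$

**Theorem 3.** *Suppose that the state is known and all links have capacity at least 1. Let $T=\min_{S\ni d}\{\phi(S)+c(S)\}$. The capacity $C_d$ to a single destination $d$ satisfies*
$$T-\kappa'\nu\log\Lambda\le C_d\le T+\nu/2$$
*for an absolute constant $\kappa'$.*

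Coarse quantization alone gives a gap of order $\nu\log K$ in this setting.

## IV. Proofs

We begin with the construction of teams, then prove the converse and direct parts, and end with Theorem 3. We use two known results.

**Lemma 4** (Edmonds [19]). *Let $A_1,\dots,A_N$ be nonempty vertex sets in a directed multigraph. Suppose that every nonempty vertex set $S$ is entered by at least $|\{i:A_i\cap S=\emptyset\}|$ arcs. Then there are $N$ arc-disjoint branchings such that the $i$-th has root set $A_i$ and reaches every vertex.*

**Lemma 5** (Borell [20]; see [16, Lemma 2]). *Let $W,W'$ be independent standard Gaussian vectors, let $\varphi\ge0$ be bounded and measurable, and let $0\le u\le t<1$. Then*
$$E\log E\big[\varphi(\sqrt u\,W+\sqrt{1-u}\,W')\,\big|\,W\big]\ge\frac1{1-t}\log E\big[\varphi(W)^{1-t}\big].$$

### A. Construction of teams

All trees of links are directed toward their roots. A *team* is a set of *members* together with a tree that contains them. The root of the tree is the *head*. A single receiver is a team without links.

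**Lemma 6.** *Let the vertices of a tree have weights in $[0,\theta)$. The tree contains teams with pairwise disjoint member sets and pairwise disjoint link sets, each with member weight in $[\theta,2\theta)$, such that the non-members have total weight less than $\theta$.*

*Proof.* Work from the leaves to the root. A vertex receives from each child one bundle of vertices, of weight less than $\theta$, and adds itself as a further bundle. It merges these bundles one at a time. Whenever the weight reaches $\theta$, it declares a team with itself as head and starts again. It passes the remainder to its parent. Each link carries one bundle and so serves at most one team. Only the remainder at the root is unused. ∎

Under (A), fix a strongly connected component $V^*$ and let $\mathcal F$ be the family of its nonempty subsets. Under (B), let $\mathcal F$ be the family of sets containing $d$. In both cases, the union and intersection of two intersecting members of $\mathcal F$ belong to $\mathcal F$.

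**Lemma 7.** *Every $S\in\mathcal F$ contains a set $A\in\mathcal F$ such that $c(A)\le c(S)+1$ and $A$ has a random spanning tree containing each link $e$ with probability at most $3c_e$.*

*Proof.* Under (B), let $A$ consist of the receivers that can reach $d$ inside $S$. No link enters $A$ from $S\setminus A$, so $c(A)\le c(S)$. Any spanning tree rooted at $d$ will do, because $c_e\ge1$.

Under (A), let $A$ be a minimal nonempty subset of $S$ with $c(S\setminus A,A)<1$. Then $c(A)\le c(S)+1$. Split $A$ into nonempty parts $A_1,A_2$. By minimality, $c(S\setminus A_i,A_i)\ge1$ for $i=1,2$. If the links have capacity at least 1, then $c(S\setminus A,A)=0$, and so $c(A_1,A_2)\ge1$. If they are symmetric, then
$$2\le c(S\setminus A,A)+2c(A_1,A_2).$$
Either way, $c(A_1,A_2)\ge\frac12$.

Replace each link $e$ inside $A$ by $\lceil2Nc_e\rceil$ reversed arcs. Lemma 4, with all root sets equal to one vertex, gives $N$ arc-disjoint spanning trees. Restore their directions and choose one uniformly. For large $N$ it contains $e$ with probability at most $\lceil2Nc_e\rceil/N\le3c_e$. ∎

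### B. Converse Part

The estimate of a receiver in $S$ is determined by $Y_S^n$ and the at most $nc(S)$ bits that enter $S$. Fano's inequality therefore gives (1).

Theorem 2 needs a stronger bound. In this subsection $Z_B$ denotes the length-$n$ noise sequences of the receivers in $B$.

**Lemma 8.** *Fix a state, and suppose that receiver 1 decodes at rate $\rho$ with vanishing error probability. Partition $V$ into cells $V_0\ni1,V_1,\dots,V_N$, and let $F$ list all symbols sent between different cells. Let $\theta>0$ and $0<t\le\frac12$. For $a\ge1$ choose $B_a\subseteq V_a$ with $s(B_a)\le t\theta$, and put $\sigma=s(V\setminus\bigcup_aB_a)$. Then, as $n\to\infty$,*
$$\rho\le\tfrac12\log\big(e(1+\theta+\sigma)\big)+\frac t{1-t}\cdot\frac1n\sum_{a\ge1}I(Z_{B_a};F\mid M,Z_{V_0})+o(1).\tag{2}$$

*Proof.* Given $M$, the event $\{F=f\}$ is an intersection of events $\{Z_{V_a}\in E_a\}$. Here $E_a$ is the set of noise values for which cell $a$, fed the incoming symbols listed in $f$, emits the outgoing symbols listed in $f$. This follows by induction on the steps of the conference.

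Let $W_a=\sum_{k\in B_a}\sqrt{s_k/s(B_a)}\,Z_k$, a standard Gaussian vector. If $s(B_a)=0$, let $W_a$ be an independent dummy vector. The outputs in $B_a$ are determined by $\sqrt{s(B_a)}X^n+W_a$ and by noise components independent of $W_a$.

Let $P$ be the true law. Define a second law $Q$ by putting $t_a=s(B_a)/\theta$ and
$$W_a=\sqrt{t_a}\,W+\sqrt{1-t_a}\,W_a',$$
where $W,W_1',\dots,W_N'$ are independent standard Gaussian vectors. All other noise components are unchanged.

*The two laws are close.* Fix $M$, $Z_{V_0}$ and a value $f$ of positive conditional probability under $P$. Put $\varphi_a(w)=P(Z_{V_a}\in E_a\mid W_a=w)$. The conditional probability of $f$ is $P(f)=\prod_{a\ge1}E\varphi_a$. By Jensen's inequality and Lemma 5,
$$\log Q(f)=\log E\prod_aE_Q[\varphi_a(W_a)\mid W]\ge\frac1{1-t}\sum_a\log E\varphi_a^{1-t}.$$
The function $g_a=\varphi_a/E\varphi_a$ is the density of the posterior law of $W_a$ under $P$ with respect to its prior. Jensen's inequality gives $\log E[g_a\,g_a^{-t}]\ge-tE[g_a\log g_a]$. Hence
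$$\log\frac{P(f)}{Q(f)}\le\frac t{1-t}\sum_aE[g_a\log g_a].$$
Averaging shows that the divergence $D$ between the two laws of $(M,Z_{V_0},F)$ satisfies
$$D\le\frac t{1-t}\sum_aI(Z_{B_a};F\mid M,Z_{V_0})=O(n).$$
The event $\mathcal E$ that receiver 1 decodes correctly is determined by $(M,Z_{V_0},F)$. By data processing,
$$\log Q(\mathcal E)\ge-(D+1)/P(\mathcal E).\tag{3}$$

*The second channel is weak.* Under $Q$,
$$\sqrt{s(B_a)}X^n+W_a=\sqrt{t_a}\,(\sqrt\theta X^n+W)+\sqrt{1-t_a}\,W_a'.$$
Thus all $K$ outputs can be simulated from one Gaussian output of SNR $\Theta=\theta+\sigma$. If $\|v\|^2\le n\Theta$, then $\|y-v\|^2\ge\|y\|^2/(1+\Theta)-n$. Therefore
$$Q(\mathcal E)\le2^{-\lfloor n\rho\rfloor}\int\sup_{\|v\|^2\le n\Theta}\frac{e^{-\|y-v\|^2/2}}{(2\pi)^{n/2}}\,dy\le2^{-\lfloor n\rho\rfloor}\big(e(1+\Theta)\big)^{n/2}.$$
Together with (3) and $P(\mathcal E)\to1$, this proves (2). The error term is uniform over the choices made in the lemma. ∎

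*Proof of Theorem 2(a).* For an integer $q\ge3$, put $J=q\lceil\log q\rceil$ and $K=q^{J+1}$. Place the receivers on a path. Give each the SNR $q/K$, and join neighbors in both directions with capacity $R=\mathcal C(q)\in[1,\log q]$. Then $R$ is a cut-set rate, and $R=(\frac12-o(1))\log\log K$.

We look for a scale at which the boundary of a typical interval reveals little about the noise in its middle. Let $F_i$ list the symbols exchanged between $i$ and $i+1$, so $H(F_i)\le2nR$. Variables with indices outside the path are constants. Define
$$u_i(\ell)=H(F_i\mid M,Z_{>i},Z_{\le i-\ell}),\qquad v_i(\ell)=H(F_i\mid M,Z_{\le i},F_{i+\ell},Z_{>i+\ell}).$$
Both lie in $[0,2nR]$ and are nondecreasing in $\ell$. For $v_i$ this holds because $(M,F_a,Z_{>a})$ determines $F_{a'}$ for every $a'\ge a$.

Let $\ell=q^j$ with $1\le j\le J$, let $1\le i\le K-\ell$, and put $i'=i+\ell$. The *middle* of the interval $(i,i']$ is $B=(i+\ell/q,\;i'-\ell/q]$. Since the noises are independent,
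$$\begin{aligned}
\iota(i,\ell)&:=I(Z_B;F_i,F_{i'}\mid M)\\
&\le I(Z_B;F_{i'}\mid M,Z_{\le i},Z_{>i'})+I(Z_B;F_i\mid M,Z_{\le i},F_{i'},Z_{>i'})\\
&\le\big[u_{i'}(\ell)-u_{i'}(\ell/q)\big]+\big[v_i(\ell)-v_i(\ell/q)\big].
\end{aligned}$$
The brackets are nonnegative. For a fixed subscript they telescope over $j$, so
$$\sum_j\sum_i\iota(i,q^j)\le4nRK.$$
Hence there are a scale $\ell$ and an offset $i_0\in[1,\ell]$ for which the sum of $\iota(i,\ell)$ over $i\equiv i_0\pmod\ell$ is at most $4nRK/(J\ell)$.

Apply Lemma 8 with $V_0=[1,i_0]$, with these intervals as cells, and with their middles as the sets $B_a$. Any remaining receivers form a last cell with empty $B_a$. By the product structure in the proof of the lemma, the posterior of the noise in a cell depends only on $M$ and the symbols on its boundary. The mutual informations in (2) therefore equal $\iota(i,\ell)$.

At most $2\ell+2K/q\le4K/q$ receivers lie outside the middles, so $\sigma\le4$. Take $\theta=2$ and $t=\ell q/(2K)\le\frac12$. Then
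$$\rho\le\tfrac12\log(7e)+\frac{4Rq}J\le\tfrac12\log(7e)+4<7.\qquad∎$$

*Proof of Theorem 2(b) and (c).* Both networks are stars. Receiver 1 is the hub and has SNR zero. The $N=K-1$ leaves have SNR $s\ge1$. Put $R=\mathcal C(Ns)$. Each link into the hub has capacity $R/N$, and each link out of it has capacity $\frac12\log N$.

A nonempty set of leaves has cut value at least $\mathcal C(s)+\frac12\log N\ge R$. The hub together with $k$ leaves has cut value $\mathcal C(ks)+(N-k)R/N$, which is at least $R$ by concavity. So $R$ is a cut-set rate.

Apply Lemma 8 with single receivers as cells and the leaves as the sets $B_a$. Given $Z_1$, the list $F$ is determined by the at most $nR$ bits that enter the hub. Independence of the noises and Fano's inequality give
$$\sum_{k\ge2}I(Z_k;F\mid M,Z_1)\le H(F\mid Z_1)-I(M;F\mid Z_1)\le n(R-\rho)+o(n).$$
With $\theta=s/t$ and $\sigma=0$, and using $1+s/t\le2s/t$, we obtain
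$$\rho\le\tfrac12\log\frac{2es}t+\frac t{1-t}(R-\rho).\tag{4}$$

For (b), choose $s$ so that $R=\frac N2\log N$. The network is then symmetric, with links of capacity at least 1. Since $R\ge\frac12\log(Ns)$, inequality (4) gives
$$R-\rho\ge\frac{1-t}2\log\frac{Nt}{2e}.$$
Take $t=1/\log N$.

For (c), choose $s=1$, so that $R=\frac12\log K$. With $t=1/(2R)$, inequality (4) gives $\rho\le\frac12\log(4eR)+1$. ∎

*Proof of Theorem 2(d).* In state $i\in\{0,\dots,\ell\}$ the receivers form disjoint cliques of size $2^i$, with links of capacity $K$. The largest cut-set rate is $\mathcal C(2^i)$. If $i$ is known, exchanging outputs quantized with unit noise variance achieves $\mathcal C(2^{i-1})\ge\mathcal C(2^i)-\frac12$.

Suppose that one sequence of encoders achieves the common rate $\rho_i=(\mathcal C(2^i)-\delta)^+$ in each state $i$. The outputs of a clique are equivalent to one output of SNR $2^i$. We thus have a code for a degraded Gaussian BC with $\ell+1$ receivers. By Bergmans' converse [21], there are $1=P_{-1}\ge P_0\ge\dots\ge P_\ell\ge0$ such that, with $\rho_{-1}=0$,
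$$\rho_i-\rho_{i-1}\le\tfrac12\log\frac{1+2^iP_{i-1}}{1+2^iP_i}.$$
Put $y_i=1+2^iP_i$. Summing gives
$$\frac i2-\delta\le\rho_i\le\frac{i+1}2-\frac12\log y_i+\sum_{a=0}^{i-1}\frac12\log\Big(1-\frac1{2y_a}\Big).$$
Hence $\delta+\frac12\ge\frac12\log y_i+\sum_{a=0}^{i-1}1/(4y_a)$ for every $i$. It follows that each $y_a\le2\cdot4^\delta$. Taking $i=\ell$ then gives $8\cdot4^\delta(\delta+\frac12)\ge\log K$. ∎

### C. Direct Part

#### Codebook Generation

Let $m=\lfloor\sqrt n\rfloor$. We use $m$ sub-blocks of length $m$ and send zeros in the remaining positions. There are $m$ layers. For layer $j$ put
$$\delta_j=\frac1{8j^2},\qquad g_j=\frac{2^{-j}}{j^2},\qquad\theta_j=2^8j^64^j.$$
By the Gilbert–Varshamov bound, there is a binary code of length $m$ and minimum distance greater than $2\delta_jm$ that carries $\lfloor m(1-h_2(2\delta_j))\rfloor$ bits. Here $h_2$ is the binary entropy function. Fix one such code for each layer.

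A *packet* is the message carried by one layer in one sub-block. The bits of $M$ fill the $m$ packets of layer 1, then those of layer 2, and so on. For fixed $L$, the first $L$ layers contain at least
$$n\big(L-\kappa_1-o(1)\big)\ \text{bits},\qquad\text{where }\kappa_1=\sum_{j\ge1}h_2(2\delta_j)<\infty.\tag{5}$$

#### Encoding and decoding scheme

**Encoder.** Let $a_j=2^{-j}/(j+1)$. If the layers have code bits $\beta_1,\dots,\beta_m$ in some position, the encoder sends
$$X=\sum_{j=1}^m(a_{j-1}-a_j)\beta_j\in[0,1].$$
If two bit strings first differ in layer $j$, their inputs are at distance at least $a_{j-1}-2a_j\ge g_j$. The encoder does not depend on the state.

**Parameters.** Fix a state and $\mathbf R\in\mathcal R^o$. Under (B), put $R=R_d$. Under (A), treat the strongly connected components in topological order. The rates are constant on the current component $V^*$, and we call their value $R$. In both cases,
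$$\mathcal C(s(A))+c(A)\ge R\qquad\text{for all }A\in\mathcal F.\tag{6}$$
We will deliver to $d$, or to all of $V^*$, the first
$$L=\big\lfloor R-\tfrac12\log\log K-5\log(2+R)-\kappa_0\big\rfloor$$
layers. By (5), this proves Theorem 1 with $\kappa=\kappa_0+\kappa_1+2$. We may assume $L\ge1$ and $m\ge\max\{L,K^2\}$. Put
$$b=\lceil\log(4KR^22^R)\rceil,\qquad r=\lceil6bR^2\rceil.$$
Since $rR^6=O(R^9\log K)$, a large enough absolute constant $\kappa_0$ ensures that
$$4^{R-L-4}\ge2^{10}rR^6.\tag{7}$$

The expression inside the floor defining $L$ is convex in $R$ and negative at zero, so it increases wherever it is positive. Under (A), therefore, every outside receiver with a link into $V^*$ has already obtained the first $L$ layers.

**Choice of teams.** This choice is made in advance and depends on neither the message nor the noise. Reserve room for
$$\gamma_e=\lfloor(1-1/R)\,mc_e\rfloor$$
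packets on link $e$, and let $\gamma(S)$ be the total room on links entering $S$.

Assign teams to the $Lm$ packets one packet at a time, starting with layer $L$ and ending with layer 1. Let $U(S)$ count the packets treated so far for which no assigned team has its head in $S$. We maintain
$$U(S)\le\gamma(S)\qquad\text{for all }S\in\mathcal F.\tag{8}$$
Call $S\in\mathcal F$ *tight* if equality holds. The function $\gamma-U$ is a cut function plus a coverage function minus a constant, so it is submodular. It is nonnegative on $\mathcal F$. Hence two intersecting tight sets have a tight intersection, and the minimal tight sets are pairwise disjoint. Both sides of (8) are integers. To preserve (8), it is therefore enough to give the next packet one team inside each minimal tight set.

Suppose that the next packet is in layer $j$, and let $S$ be a minimal tight set. Then $\gamma(S)=U(S)\le(L-j+1)m$, so
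$$(1-1/R)\,c(S)\le L-j+2\le R-1.$$
This gives $c(S)\le R$, and hence $c(S)\le L-j+3$. Take $A\subseteq S$ from Lemma 7. By (6) and (7),
$$1+s(A)\ge4^{R-L-4+j}\ge4r\theta_j.$$

If some $k\in A$ has $s_k\ge\theta_j$, use the team consisting of $k$ alone. Otherwise, draw the random tree of Lemma 7 and apply Lemma 6 with weights $s_k$ and threshold $\theta_j$. Since $s(A)\ge(2r+1)\theta_j$, this yields at least $r$ link-disjoint teams. Choose one uniformly. In either case the members of the chosen team have total SNR at least $\theta_j$.

The minimal tight sets are disjoint. So, given all earlier choices, the teams of this packet use link $e$ at most once, and do so with probability at most $3c_e/r$. Each use will cost $mb$ bits. The conditional expectations of the load on $e$ thus sum to at most
$$Lm\cdot mb\cdot\frac{3c_e}r\le\frac{m^2c_e}{2R}.$$
By the Azuma–Hoeffding inequality, for large $m$ some outcome puts at most $m^2c_e/R$ bits on every link $e$. Fix such an outcome.

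**Team decoding.** Consider a team with member set $B$ assigned to a packet of layer $j$. For each position in the packet's sub-block, member $k$ rounds $\sqrt{s_k}\,Y_k/s(B)$ to the nearest multiple of $2^{1-b}$. These numbers are added modulo 2 along the tree, at a cost of $b$ bits per link. The head finds the nearest channel input on the circle $\mathbb R/2\mathbb Z$ and reads its $j$-th bit. It then applies minimum-distance decoding to the code of layer $j$.

**Routing.** Replace link $e$ by $\gamma_e$ parallel arcs.

Under (A), merge the receivers outside $V^*$ into one vertex that knows all $Lm$ packets. Let the root set of a packet consist of this vertex and the packet's heads. By (8) and Lemma 4, every packet can be routed to all of $V^*$. Only links that end in $V^*$ are used, so different components do not compete.

Under (B), add a source with one unit arc to a new vertex for each packet. Join that vertex to the packet's heads by arcs of infinite capacity. A cut whose sink side meets $V$ in $S\ni d$ has capacity at least $\gamma(S)+Lm-U(S)\ge Lm$. An integral maximum flow routes all packets to $d$.

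A packet has at most $m$ bits. The total load on link $e$ is therefore at most $m\gamma_e+m^2c_e/R\le nc_e$.

#### Error Probability Analysis

Routing introduces no errors, so only the teams need to be checked. Before rounding, the sum computed by a team of layer $j$ is $X+\xi$, where $\xi$ is Gaussian with variance $1/s(B)\le1/\theta_j$. The total rounding error is at most $K2^{-b}\le g_j/4$.

If $|\xi|<g_j/4$, the nearest input is at distance less than $g_j$ from $X$, and so has the correct $j$-th bit. By Chebyshev's inequality,
$$P(|\xi|\ge g_j/4)\le\frac{16}{\theta_jg_j^2}=\frac{\delta_j}2.$$
These events are independent across positions, and the code corrects up to $\delta_jm$ errors. By Hoeffding's inequality, the team fails with probability at most $\exp(-m\delta_j^2/2)$. At most $KLm$ teams are used, so the total error probability tends to zero. This proves Theorem 1. ∎

### D. Proof for the multi-antenna transmitter

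For an input covariance $\Sigma$ with trace at most $\nu$,
$$\det(I+G(S)\Sigma)\le\det(I+G(S))\det(I+\Sigma)\le2^\nu\det(I+G(S)).$$
The cut-set bound then gives $C_d\le T+\nu/2$.

For the lower bound we use an i.i.d. $\mathcal N(0,I)$ codebook, with the usual vanishing power back-off. The heads now compress their sums instead of decoding them.

*Team sums.* In a team with member set $B$, member $k$ rounds $G(B)^{-1/2}h_kY_k$ to the grid $K^{-1}\mathbb Z^\nu$, using the pseudo-inverse if necessary. Adding along the tree gives the head
$$\tilde Y_B=G(B)^{1/2}X+\Xi_B,\qquad E\|\Xi_B\|^2\le(\sqrt\nu+\sqrt\nu/2)^2\le3\nu.$$
Since $\|G(B)^{-1/2}h_k\|\le1$, every partial sum is a grid vector with second moments polynomial in $K+\operatorname{tr}G(V)$. Its entropy is less than some $b=O(\Lambda)$, with $b\ge1$. By lossless source coding, $b$ bits per symbol suffice on each link of the tree. Put
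$$r=\lceil b\Lambda^2\rceil,\qquad\theta=\frac1{6r\nu},\qquad\mu=\frac\nu\theta,\qquad N=\lceil\Lambda\mu\rceil.$$
The numbers $\nu,r,\mu,N$ are bounded by fixed polynomials in $\Lambda$.

*The achievable rate.* A *configuration* $\omega$ is a list of at most $N$ teams. Let $\mathcal P$ be the polytope of distributions on configurations under which the expected number of teams using any link is at most $1/(b\Lambda)$. Time sharing according to $p\in\mathcal P$ leaves capacity at least $(1-1/\Lambda)c_e$ on link $e$.

Let $\hat Y_B$ be $\tilde Y_B$ plus independent $\mathcal N(0,3N\nu I)$ noise. Write $\tilde Y(S)$ and $\hat Y(S)$ for the variables of the teams with heads in $S$. On the remaining capacities, noisy network coding [8, Theorem 1] achieves
$$\min_{S\ni d}\Big\{I(X;\hat Y(S)\mid\omega)+(1-1/\Lambda)c(S)-I(\tilde Y(S^c);\hat Y(S^c)\mid X,\hat Y(S),\omega)\Big\}.$$
The subtracted term is at most $\frac{\log e}2\,E\sum_B\|\Xi_B\|^2/(3N\nu)<1$.

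To bound the first term, fix $\omega$ and write $\hat Y(S)=HX+\Xi$. Then $E[\Xi\Xi^\top]\preceq\alpha I$, where $\alpha=6N\nu$. Put $\Gamma=(I+H^\top H/\alpha)^{-1}$. The linear estimate $\Gamma H^\top\hat Y(S)/\alpha$ has error $\Gamma X-\Gamma H^\top\Xi/\alpha$. Its second-moment matrix is at most $2\Gamma$, whatever the dependence between $X$ and $\Xi$. The mutual information for this $\omega$ is therefore at least $\psi_\omega(S)-\frac\nu2\log(2\alpha)$, where
$$\psi_\omega(S)=\tfrac12\log\det\Big(I+\sum_{B\in\omega:\ \text{head in }S}G(B)\Big).$$
It remains to find $p\in\mathcal P$ such that
$$f_p(S):=E_p\psi_\omega(S)+(1-1/\Lambda)c(S)\ge T-O(\nu\log\Lambda)\qquad\text{for all }S\ni d.\tag{9}$$

*Reduction to a chain.* For $x\in[0,1]^{V\setminus\{d\}}$ define
$$\hat f_p(x)=\int_0^1f_p\big(\{d\}\cup\{k:x_k>\tau\}\big)\,d\tau.$$
The function $f_p$ is submodular, so $\hat f_p$ is convex in $x$ and has the same minimum as $f_p$ [22]. It is also affine in $p$. By the minimax theorem, we may choose $p$ after $x$. Thus it suffices to satisfy (9) on an arbitrary given chain of sets.

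For $S$ in the chain, let $S'$ consist of the receivers that reach $d$ inside $S$. The sets $S'$ are nested, and $\phi(S')+c(S)\ge T$ because $c(S')\le c(S)$. For each integer $a\ge0$, select the smallest $S'$ with $\phi(S')\ge a$, if there is one. Since $\phi(V)\le\Lambda/2$, at most $\Lambda$ sets are selected.

*Teams inside a selected set $A$.* Give $k\in A$ the weight $w_k=h_k^\top(I+G(A))^{-1}h_k$. The weights sum to at most $\nu$. Each receiver with $w_k\ge\theta$ forms a team by itself; let $G_0$ be $I$ plus the sum of $h_kh_k^\top$ over these receivers. Group the others by Lemma 6 on a spanning tree of $A$, treating the former as relays of weight zero. There are at most $\mu$ teams in all.

Discard the leftover receivers and any $r\nu$ or fewer of the grouped teams. The discarded weight is at most $(2r\nu+1)\theta\le\frac12$. So the remaining grouped teams satisfy
$$G_0+\sum_BG(B)\succeq\tfrac12(I+G(A)).$$
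By the Cauchy–Binet formula, the determinant of the left side is at most the sum of the corresponding determinants over subfamilies of at most $\nu$ teams. There are at most $(\mu+1)^\nu$ such subfamilies. One of them, $\mathcal B$, therefore satisfies
$$\tfrac12\log\det\Big(G_0+\sum_{B\in\mathcal B}G(B)\Big)\ge\phi(A)-\tfrac\nu2\log(2\mu+2).$$
Repeating this argument produces $r$ disjoint subfamilies with this property. Use one of them, chosen uniformly, together with the single-receiver teams.

Doing this for every selected set gives a random configuration of at most $N$ teams. Each link is used at most $\Lambda/r\le1/(b\Lambda)$ times on average, so its law belongs to $\mathcal P$. Every $S$ in the chain contains a selected $A$ with $\phi(A)\ge\phi(S')-1$. Since $T\le\Lambda$,
$$f_p(S)\ge\phi(S')+\min\{c(S),T\}-2-\tfrac\nu2\log(2\mu+2)\ge T-2-\tfrac\nu2\log(2\mu+2).$$
This proves (9) and Theorem 3. ∎

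*Remark.* The exact capacity region remains open. So does the best coefficient of $\log(2+R)$ in Theorem 1, which lies between $\frac12$ and 5. We make no claim for demands outside (A) and (B), such as several destinations sharing relays that do not decode.

## References

[1] S. C. Draper, B. J. Frey and F. R. Kschischang, "Interactive decoding of a broadcast message," *Proc. Allerton Conf.*, 2003.

[2] R. Dabora and S. D. Servetto, "Broadcast channels with cooperating decoders," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] R. K. Farsani and W. Yu, "Capacity bounds for broadcast channels with bidirectional conferencing decoders," arXiv:2406.20019.

[4] N. Le Gouic, Y. Steinberg and M. Wigger, "On the optimality of decode and forward for some cooperative broadcast channels," arXiv:2601.08592.

[5] W. Huleihel and Y. Steinberg, "Channels with cooperation links that may be absent," arXiv:1706.05884.

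[6] D. Itzhak and Y. Steinberg, "The broadcast channel with degraded message sets and unreliable conference," arXiv:1701.05780.

[7] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] U. Niesen and S. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813.

[11] B. Chern and A. Özgür, "Achieving the capacity of the N-relay Gaussian diamond network within log N bits," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] R. Kolte, A. Özgür and A. El Gamal, "Capacity approximations for Gaussian relay networks," arXiv:1407.3841.

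[13] S.-H. Park, O. Simeone, O. Sahin and S. Shamai, "Multihop backhaul compression for the uplink of cloud radio access networks," *IEEE Trans. Veh. Technol.*, vol. 65, 2016.

[14] L. Lovász, "On two minimax theorems in graph," *J. Combin. Theory Ser. B*, vol. 21, 1976.

[15] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[16] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," arXiv:1811.11303.

[17] M. Braverman, S. Garg and D. P. Woodruff, "The coin problem with applications to data streams," *Proc. FOCS*, 2020.

[18] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," arXiv:2403.20283.

[19] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, R. Rustin, Ed., 1973.

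[20] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[21] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[22] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.
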